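# No Polynomial Rate for Swap Regret in Littlestone Games, Even Under Full Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far fast rates for learning in nonparametric games can be extended. Daskalakis and Golowich showed that in a $K$-player binary game of Littlestone dimension $d$, independent learners can achieve external regret $\tilde O(d^{3/4}\sqrt K\,T^{1/4})$. We prove that no bound of the form $\mathrm{poly}(d,K)\cdot T^{1-\Omega(1)}$ holds for swap regret, even if a planner who knows the game chooses every player's strategies. The lower bound is unconditional, and two of its cases are as follows:

- There is a three-player binary game of Littlestone dimension at most $d$ in which every sequence of $T\le d^{\,c\log d/\log\log d}$ rounds leaves some player with swap regret at least $T/d$.
- For every fixed $\zeta>0$, there is a binary game with at most $T^\zeta$ players and Littlestone dimension $\mathrm{poly}\log T$ in which every sequence of $T$ rounds leaves some player with swap regret at least $T/\mathrm{poly}\log T$. Up to the power of the logarithm, this rate is achievable against an adversary.

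In contrast, the same planner can keep external regret at $O(d\log 2d)$ for all $K$ and $T$. The lower bound uses a Lipschitz map without approximate fixed points to force the players to share a random label. It then combines two ways of forcing further labels, whose yields multiply.

## 1 Introduction

Learners who face each other in a repeated game can do much better than learners who face an adversary. Daskalakis and Golowich [DG22] showed that this remains true with infinitely many actions, provided that the losses have finite Littlestone dimension. Their guarantee concerns *external regret*, so it gives fast convergence to coarse correlated equilibrium.

Convergence to correlated equilibrium requires control of *swap regret*. In finite games, fast rates carry over to this stronger notion: self-play achieves swap regret growing as $T^{1/4}$ [CP20], and even as $\log T$ [AFK+22]. These bounds are polynomial in the number of actions. For Littlestone games, the general guarantee is the adversarial one of Dagan, Daskalakis, Fishelson and Golowich [DDFG24], under which average swap regret $\epsilon$ is reached after $(d/\epsilon^2)^{O(1/\epsilon)}$ rounds.

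We show that self-play cannot make this guarantee polynomial. There are Littlestone games in which no short sequence of play has small swap regret, so the obstacle is independent of the players' information and computing power.

### 1.1 Model and overview of results

We use the model of [DG22, Section 7]. Player $k\in[K]$ has an action set $\mathcal F_k$ and a loss $\ell_k:\mathcal F_1\times\dots\times\mathcal F_K\to\{0,1\}$. In a *Littlestone game*, the class $\{f_{-k}\mapsto\ell_i(f_k,f_{-k}):f_k\in\mathcal F_k\}$ has finite Littlestone dimension for all $i,k$. The *dimension of the game* is the largest of these dimensions with $i=k$.

A *play of length $T$* is a sequence $\bar f^1,\dots,\bar f^T$ of finitely supported product distributions on action profiles. The swap regret of player $k$ is

$$\mathrm{Swap}_k:=\sup_{\phi:\mathcal F_k\to\mathcal F_k}\ \sum_{t=1}^T\mathbb E_{f\sim\bar f^t}\big[\ell_k(f)-\ell_k(\phi(f_k),f_{-k})\big].$$

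Restricting to constant $\phi$ gives external regret. Theorem 1.4 of [DG22] bounds external regret by $\tilde O(d^{3/4}\sqrt K\,T^{1/4})$, which suggests the following question.

> $(\star)$ *Can players in a Littlestone game achieve swap regret $\mathrm{poly}(d,K)\cdot T^{1/4}$, or at least $\mathrm{poly}(d,K)\cdot T^{1-c}$ for some $c>0$?*

**A lower bound for every play.** Every run of a learning dynamic produces a play, so it is enough to bound all plays at once.

**Theorem 1.1** (Informal version of Theorem 5.3). *For $3\le K\le\exp(d^c)$, there is a $K$-player Littlestone game of dimension at most $d$ in which every play of length*

$$T\le (Kd)^{\,c\log d/\log\log(Kd)}$$

*has $\max_k\mathrm{Swap}_k\ge T/d$. Here $c>0$ is an absolute constant.*

The game has countable action sets and is constant-sum. For $K=3$, exactly one player wins at each action profile. Solving for $d$ gives the following.

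**Corollary 1.2.** *Fix $\zeta\in(0,1]$. For all large $T$, there are Littlestone games of dimension at most $d$ in which every play of length $T$ has $\max_k\mathrm{Swap}_k\ge T/d$, with either*

1. *$K=3$ and $d=\exp\big(O(\sqrt{\log T\log\log T})\big)=T^{o(1)}$; or*
2. *$K\le T^\zeta$ and $d=(\log T)^{O(1/\zeta)}$.*

The first item answers $(\star)$ in the negative. The second shows that, with many players, the exponential dependence on $1/\epsilon$ in [DDFG24] cannot be removed by coordination. At accuracy $\epsilon=1/d$, their algorithm uses $\exp(O(d\log d))$ rounds for any $K$, and $\exp(d^{\Omega(1)})$ rounds are necessary.

**Comparison with external regret.** The obstruction is specific to swap regret.

**Proposition 1.3.** *For every $T$, every Littlestone game of dimension $d\ge1$ has a play of length $T$ in which each player has external regret $O(d\log 2d)$, regardless of the number of players.*

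Thus $O(d\log(2d)/\epsilon)$ product distributions always suffice for an $\epsilon$-coarse correlated equilibrium. No polynomial in $d$ and $1/\epsilon$ suffices for an $\epsilon$-correlated equilibrium.

We do not determine whether the quasi-polynomial bound is tight for constant $K$, or what happens for constant $d$. For two players, our proof covers real-valued losses (Remark 5.4) but leaves binary losses open.

### 1.2 Related work

**Fast rates.** For external regret, bounds independent of $T$ are now known in finite games [LFO26]. The proper learning bound of [DG22] has been improved, for binary classes, to the optimal $O(d\log T)$ [CM26]. Neither result concerns swap regret.

**Lower bounds against an adversary.** Exponential lower bounds for swap regret were proved in [DDFG24, PR24], and extended to extensive-form games [DFG+24] and calibration [FGMS25]. The bound of [DDFG24] holds already in Littlestone dimension one. These arguments rely on losses that the learner cannot anticipate. As [DFG+24] point out, such bounds leave open whether learning dynamics in games converge polynomially fast.

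**Hardness of finding correlated equilibria.** The closest work is that of Anagnostides, Daskalakis, Farina, Golowich, Sandholm and Zhang [ADF+26a, ADF+26b], who relate correlated equilibria of quadratic games to fixed-point problems. They show that for each $C$ there is a $c$ such that finding a $D^{-c}$-correlated equilibrium with support $D^C$, in a game on $[0,1]^D$, is PPAD-hard and needs $2^{\Omega(D/\log D)}$ queries. The idea of bounding learning dynamics through the number of product components of an equilibrium appears in [FGK23, AKS24]. All of these games have Nash equilibria, so short plays with no regret exist, and the difficulty lies in finding them. The support bounds of [BBP13, SJFR26] are unconditional, but they count pure profiles and so do not restrict plays in mixed strategies.

**Borrowed tools.** We use the link between calibration and correlated equilibrium [FV97], and encode a map in a game as in imitation games [MT05]. We also use a theorem of Lin and Sternfeld [LS85], rounding with a random offset as in replicable learning [ILPS22], and jointly controlled lotteries [AM95]. Proposition 1.3 combines clairvoyant play [PSS22] with a multi-scale potential like that of [DG22, Section 4].

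## 2 Preliminaries

**Notation.** Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. For a countable set $I$, let $\Sigma(I):=\{x\in\mathbb R_{\ge0}^I:\sum_i x_i\le1\}$. This is a closed convex subset of the unit ball of $\ell_2(I)$, of diameter at most $\sqrt2$. Write $\mathcal Z:=\Sigma(\mathbb N)$, and let $\Pi$ be the nearest-point projection onto $\mathcal Z$.

Let $\lfloor x\rfloor_m$ denote $x$ with each coordinate rounded down to a multiple of $1/m$. We often use that, for $x\in\Sigma(I)$,

$$0\le x'\le x\ \text{ and }\ \|x-x'\|_\infty\le\eta\quad\Longrightarrow\quad\|x-x'\|^2\le\eta. \tag{1}$$

### 2.1 Combinatorial quantities

Consider a complete binary tree whose internal nodes each carry an instance and a threshold. A class *$\alpha$-shatters* the tree if every root-to-leaf path has a hypothesis that is at least $\alpha/2$ above the threshold where the path turns right, and at least $\alpha/2$ below it where the path turns left. The largest depth of such a tree is $\mathrm{sfat}_\alpha$. For binary classes and $\alpha\in(0,1]$, this is the Littlestone dimension.

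### 2.2 A vector field without approximate zeros

**Theorem 2.1** ([LS85]). *If a convex subset of a normed space is not totally bounded, then it has a Lipschitz self-map $\Phi$ with $\inf_z\|\Phi(z)-z\|>0$.*

The set $\mathcal Z$ contains all unit coordinate vectors, so the theorem applies to it. Fix such a map and put $v(z):=\Phi(z)-z$. There are absolute constants $\delta\in(0,1]$ and $L\ge1$ such that

$$v\text{ is $L$-Lipschitz},\qquad \delta\le\|v(z)\|\le\sqrt2,\qquad z+\gamma v(z)\in\mathcal Z\ \text{ for }\gamma\in[0,1]. \tag{2}$$

We fix four more absolute constants:

$$\rho:=\frac{\delta^2}{32L^2},\qquad \kappa:=\frac2{\rho^2},\qquad \lambda:=\frac{\delta}{128\kappa},\qquad \beta:=\frac\delta{60}.$$

### 2.3 Rounding

The set of *labels* is $\mathcal C:=\{c\in\mathbb Z_{\ge0}^{\mathbb N}:\rho c\in\mathcal Z\}$, which is countable. For an *offset* $\theta\in[0,1)$ and $y\in\mathcal Z$, define

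$$c_\theta(y)_i:=\max\{0,\lfloor y_i/\rho-\theta\rfloor\}.$$

For an integer $s\ge4$, let $\Theta:=\{0,1/s,\dots,(s-1)/s\}$. Call $\theta\in\Theta$ *safe for $y$* if $c_{\theta'}(y')=c_\theta(y)$ for all $\theta'\in[0,1)$ and $y'\in\mathcal Z$ with $|\theta'-\theta|\le1/s$ and $\|y'-y\|\le\rho/s$. The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $y,y'\in\mathcal Z$.*

1. *For every $\theta$, we have $c_\theta(y)\in\mathcal C$ and $\|y-\rho c_\theta(y)\|\le\sqrt{2\rho}$.*
2. *If $\theta$ is uniform on $[0,1)$, then $\Pr[c_\theta(y)\ne c_\theta(y')]\le\kappa\|y-y'\|$.*
3. *At most $10/\rho$ offsets in $\Theta$ are unsafe for $y$.*

## 3 Overview of techniques

Given the round $t$, the players act independently. Any string on which two players usually agree is therefore nearly a function of $t$, and a function of $t$ has entropy at most $\log T$. We design a game in which small swap regret forces agreement on a long string of labels, each unpredictable from the earlier ones.

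### 3.1 Forcing one label

Suppose two players each report a point $z\in\mathcal Z$. Each is scored quadratically on predicting the other's value of $y=z+\gamma v(z)$, where $\gamma$ is a small *speed*. Small swap regret means that the reports are calibrated.

Calibration has two consequences. The two values of $y$ are within $O(\sqrt\gamma)$ of each other, and $\mathbb E\,v(z)\approx0$. By (2), the second consequence prevents $z$ from concentrating near any point. So rounding $y$ with a random offset gives a shared, unpredictable label.

Running several copies of this construction does not help directly, because the planner can use the same randomness in all of them. We prevent this reuse in two ways.

### 3.2 Separating speeds

Run $R$ copies at geometrically increasing speeds. The slower copies differ so little between the players that $v(z)$ has mean nearly zero even when tested against Lipschitz functions of them. Each copy must then supply a fresh label. This yields $R$ labels, but requires calibration error $2^{-O(R)}$.

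### 3.3 Restarting

After rounding, the players can start a new *stage*, in which they forecast each other conditionally on having obtained the same labels. On that event the old labels do not differ at all, so the same $R$ speeds can be used again.

The planner can defeat any one rounding rule by placing $y$ on a cell boundary. We therefore use $s=O(RS)$ offsets in each of $S$ stages, with separate forecasters for every sequence of offsets. Calibration keeps their values close together, so most offsets are safe.

### 3.4 Combining the two

The result is $RS$ fresh labels, using accuracy $2^{-O(R)}S^{-5}$ and $2s^S$ forecasters. Hence $\log T=\Omega(RS)$, while the logarithms of the two costs add up to only $O(R+S\log s)$. Taking $S\approx R/\log R$ gives the three-player bound. With more players, the forecasters can be divided among them, which permits a much larger $S$.

All forecasts have bounded $\ell_1$ norm, so each is approximated by a short list of coordinates. This keeps the Littlestone dimension small.

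## 4 A lower bound for mutually calibrated forecasters

Fix integers $R,S\ge1$, and set

$$s:=\Big\lceil\frac{20RS}{\rho\beta}\Big\rceil,\qquad \sqrt{\gamma_r}:=\lambda^{R-r}\cdot\frac{\rho\beta}{16sS}\quad(r\in[R]),\qquad J:=S(R+1),\qquad \epsilon_0:=\frac{\delta\gamma_1}{64J}.$$

Since $1/\epsilon_0=O(R^3S^5\lambda^{-2R})$, there is an absolute constant $C\ge2$ with

$$s\le CRS,\qquad 1/\epsilon_0\le C^RS^5. \tag{3}$$

### 4.1 The forecasting problem

A *seed* is a sequence $\omega\in\Omega:=\Theta^S$. A *forecaster* is a pair $a=(\sigma,\omega)$, where $\sigma\in\{1,2\}$ is its *side*. Its *stage-$j$ partners* are the forecasters $(3-\sigma,\omega')$ with $\omega'_{<j}=\omega_{<j}$.

A *stage-$j$ history* is an element of $(\mathcal C^R)^{j-1}$. Let

$$I:=\bigsqcup_{j=1}^S(\mathcal C^R)^{j-1}\times\big(\{*\}\sqcup([R]\times\mathbb N)\big).$$

A vector $x\in\Sigma(I)$ thus has one block $(x[h,*],x[h,1],\dots,x[h,R])$ for each history $h$. The block consists of a number and $R$ sequences. Each forecaster $a$ holds a *forecast* $x_a\in\Sigma(I)$, which it reads as follows.

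> **Algorithm 1: Reading the forecast of $a=(\sigma,\omega)$**
>
> Let $h_1(a)$ be the empty history. For $j=1,\dots,S$, with $h=h_j(a)$:
>
> 1. For $r\in[R]$, set $z_j^r(a):=\Pi\big(x_a[h,r]/x_a[h,*]\big)$, or $z_j^r(a):=0$ if $x_a[h,*]=0$.
> 2. For $r\in[R]$, set $y_j^r(a):=z_j^r(a)+\gamma_r\,v(z_j^r(a))$.
> 3. Let the *message* $M_j(a)\in\mathbb R^I$ equal $(1,y_j^1(a),\dots,y_j^R(a))$ in block $h$, and zero elsewhere.
> 4. Form $h_{j+1}(a)$ by appending the labels $c_{\omega_j}(y_j^1(a)),\dots,c_{\omega_j}(y_j^R(a))$ to $h$.

The *target* of forecaster $a$ is

$$g_a:=\frac1J\sum_{j=1}^S\ \operatorname*{avg}_{b\text{ a stage-}j\text{ partner of }a}M_j(b)\ \in\ \Sigma(I). \tag{4}$$

It depends only on the forecasts of the opposite side. A finitely supported random profile $x=(x_a)_a$ is *calibrated* if

$$\mathbb E\,\big\|x_a-\mathbb E[g_a\mid x_a]\big\|\le\epsilon_0\qquad\text{for every forecaster }a.$$

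**Theorem 4.1.** *Let $x$ be calibrated. Suppose that the two sides of $x$ are independent given a random variable $t$ that takes at most $T$ values. Then $\log T>\beta RS$.*

For the rest of this section, $x$ is calibrated. When a stage $j$ is fixed, $a$ denotes a uniformly random forecaster and $b$ a uniformly random stage-$j$ partner of $a$, drawn independently of $(x,t)$. The pair $(a,b)$ is exchangeable. Let $E_j$ be the event $h_j(a)=h_j(b)$.

### 4.2 Calibration forces agreement

Lemma 4.2 is the only place where calibration is used.

**Lemma 4.2.** *Fix $j,r$, and abbreviate $y=y_j^r$ and $z=z_j^r$. Let $\psi(a)$ be any function of $(a,x_a)$ with values in the unit ball of $\ell_2$. Then*

$$\Big|\tfrac12\,\mathbb E\big[\mathbf 1_{E_j}\langle\psi(a)-\psi(b),\,y(a)-y(b)\rangle\big]-\gamma_r\,\mathbb E\big[\mathbf 1_{E_j}\langle\psi(a),v(z(a))\rangle\big]\Big|\le\frac{\delta\gamma_r}{16}. \tag{5}$$

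*In particular,*

$$\mathbb E\big[\mathbf 1_{E_j}\|y(a)-y(b)\|^2\big]\le4\gamma_r. \tag{6}$$

*Proof.* Condition on $(a,x_a)$, and put $h=h_j(a)$ and $e=\|x_a-\mathbb E[g_a\mid a,x_a]\|$. Let $\bar u:=\Pr[E_j\mid a,x_a]/J$ and $\mu:=\mathbb E[y(b)\mid a,x_a,E_j]\in\mathcal Z$, taking $\mu=0$ if $\bar u=0$.

By (4), the entries $[h,*]$ and $[h,r]$ of $\mathbb E[g_a\mid a,x_a]$ are $\bar u$ and $\bar u\mu$. So $u:=x_a[h,*]$ and $w:=x_a[h,r]$ satisfy $|u-\bar u|\le e$ and $\|w-\bar u\mu\|\le e$. The projection $\Pi$ is $1$-Lipschitz and fixes $\mu$, so

$$u\|\mu-z(a)\|\le\|u\mu-w\|\le2e.$$

This also holds when $u=0$. It follows that $\bar u\|\mu-z(a)\|\le2e+\sqrt2e\le4e$, that is,

$$\big\|\mathbb E[\mathbf 1_{E_j}(y(b)-z(a))\mid a,x_a]\big\|\le4Je.$$

Take the inner product with $\psi(a)$ and average over $(a,x_a)$. This gives

$$\big|\mathbb E[\mathbf 1_{E_j}\langle\psi(a),z(a)-y(b)\rangle]\big|\le4J\epsilon_0\le\delta\gamma_r/16.$$

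Now substitute $z(a)=y(a)-\gamma_rv(z(a))$. By exchangeability,

$$\mathbb E[\mathbf 1_{E_j}\langle\psi(a),y(a)-y(b)\rangle]=\tfrac12\,\mathbb E[\mathbf 1_{E_j}\langle\psi(a)-\psi(b),y(a)-y(b)\rangle],$$

which proves (5). Taking $\psi=y$ bounds the left side of (6) by $2(\sqrt2+1/16)\gamma_r\le4\gamma_r$. ∎

We next show that most forecasters agree on their entire histories. Partners change from stage to stage, so comparing forecasters in pairs would double the error probability at each stage. We instead compare them with a common reference.

**Definition 4.1** (Reference values). Given $x$, we define a history $\bar h_j$ and points $\bar y_j^1,\dots,\bar y_j^R\in\mathcal Z$ for each prefix $\tau\in\Theta^{j-1}$, by induction on $j$. The history $\bar h_1$ is empty.

- A seed $\omega$ extending $\tau$ is *on track at stage $j$* if $h_j(1,\omega)=h_j(2,\omega)=\bar h_j$.
- The point $\bar y_j^r$ is the average of $y_j^r(\sigma,\omega)$ over both sides $\sigma$ and all such seeds $\omega$. It is $0$ if there are none.
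- For the prefix $(\tau,\theta)$, the history $\bar h_{j+1}$ is $\bar h_j$ followed by $c_\theta(\bar y_j^1),\dots,c_\theta(\bar y_j^R)$.

When a seed $\omega$ is given, $\bar h_j$ and $\bar y_j^r$ refer to its prefix $\omega_{<j}$. Call $\omega$ *good* for $x$ if, for all $j\in[S]$, $r\in[R]$ and $\sigma\in\{1,2\}$,

$$\omega_j\text{ is safe for }\bar y_j^r\qquad\text{and}\qquad\|y_j^r(\sigma,\omega)-\bar y_j^r\|\le\rho/s. \tag{7}$$

If (7) holds at all stages before $j$, then by induction $\omega$ is on track at stage $j$. In particular, a good seed has $h_{S+1}(1,\omega)=h_{S+1}(2,\omega)=\bar h_{S+1}$.

**Lemma 4.3.** *A uniformly random seed, independent of $x$, is good with probability at least $1-\beta$.*

*Proof.* Fix $j,r$, abbreviate $y=y_j^r$, and condition on $x$ and $\tau=\omega_{<j}$. Let $\pi$ be the fraction of extensions of $\tau$ that are on track at stage $j$, and suppose $\pi>0$. Let $Y_1,Y_2$ be the values of $y$ on sides $1$ and $2$ at two independent uniform on-track extensions. Writing $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$, we have

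$$\tfrac12\sum_\sigma\mathbb E\|Y_\sigma-\bar y_j^r\|^2=\tfrac12(\operatorname{Var}Y_1+\operatorname{Var}Y_2)+\tfrac14\|\mathbb EY_1-\mathbb EY_2\|^2\le\mathbb E\|Y_1-Y_2\|^2.$$

The event $E_j$ holds whenever the seeds of $a$ and $b$ are both on track, which has conditional probability $\pi^2$. Hence

$$\mathbb E\big[\mathbf 1\{a\text{'s seed is on track}\}\,\|y(a)-\bar y_j^r\|\ \big|\ x,\tau\big]\le\pi\sqrt{\mathbb E\|Y_1-Y_2\|^2}\le\sqrt{\mathbb E\big[\mathbf 1_{E_j}\|y(a)-y(b)\|^2\mid x,\tau\big]}.$$

The outer inequality is trivial when $\pi=0$. By Jensen's inequality and (6), the left side has expectation at most $2\sqrt{\gamma_r}$.

Apply Markov's inequality and a union bound over $\sigma$ and $r$. The probability that $\omega$ is on track at stage $j$ and violates the distance condition in (7) at that stage is at most

$$\frac{4s}\rho\sum_r\sqrt{\gamma_r}\le\frac{8s\sqrt{\gamma_R}}{\rho}=\frac\beta{2S}.$$

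The offset $\omega_j$ is independent of $\bar y_j^r$. By Lemma 2.2(3), the safety condition fails at stage $j$ with probability at most $10R/(\rho s)\le\beta/(2S)$. So the first violation of (7) occurs at stage $j$ with probability at most $\beta/S$. Summing over $j$ proves the lemma. ∎

### 4.3 Proof of Theorem 4.1

Suppose that $\log T\le\beta RS$. We find a label that is predictable from the earlier ones, and turn its predictor into a test function that violates (5).

**A predictable label.** Let $\omega$ be a uniform seed independent of $(x,t)$. Let $D=D(\omega,t)$ be a most likely value of $h_{S+1}(1,\omega)$ given $(\omega,t)$. The strings $h_{S+1}(1,\omega)$ and $h_{S+1}(2,\omega)$ are independent given $(\omega,t)$. Therefore

$$\Pr[h_{S+1}(1,\omega)=D]\ \ge\ \Pr[h_{S+1}(1,\omega)=h_{S+1}(2,\omega)]\ \ge\ 1-\beta,$$

where the last step is Lemma 4.3.

The string $D$ consists of $RS$ labels, and its conditional entropy satisfies $H(D\mid\omega)\le\log T\le\beta RS$. By the chain rule, the label in some position $(j,r)$ has entropy at most $\beta$ given $\omega$ and the preceding labels. Fix this position.

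A distribution whose largest atom is $p$ has entropy at least $\log(1/p)\ge1-p$. So some $\mathcal C$-valued function $\varphi$ of $\omega$ and the preceding labels of $D$ equals the label in position $(j,r)$ with probability at least $1-\beta$. Extend $\varphi$ arbitrarily to all inputs.

Call $\omega$ *predictive* for $x$ if it is good and

$$\varphi\big(\omega,\ \bar h_j,\ (c_{\omega_j}(\bar y_j^i))_{i<r}\big)=c_{\omega_j}(\bar y_j^r). \tag{8}$$

This holds if $\omega$ is good, $h_{S+1}(1,\omega)=D$, and $\varphi$ is correct on $D$. So $\omega$ is predictive with probability at least $1-3\beta$.

**The test function.** For a label $c$, let $u[c]:=v(\rho c)/\|v(\rho c)\|$. Given a forecaster $a=(\sigma,\omega)$, draw a seed $\tilde\omega$ uniformly subject to $\tilde\omega_{<j}=\omega_{<j}$. Then draw $\theta$ uniformly from $[\tilde\omega_j,\tilde\omega_j+1/s)$, so that $\theta$ is uniform on $[0,1)$. Define

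$$\hat c:=\varphi\big(\tilde\omega,\ h_j(a),\ (c_\theta(y_j^i(a)))_{i<r}\big),\qquad\psi(a):=\mathbb E_{\tilde\omega,\theta}\ u[\hat c].$$

Then $\psi(a)$ is a function of $(a,x_a)$ of norm at most one. We bound

$$\Gamma:=\mathbb E\big[\mathbf 1_{E_j}\langle\psi(a),v(z_j^r(a))\rangle\big]=\mathbb E\big[\mathbf 1_{E_j}\langle u[\hat c],v(z_j^r(a))\rangle\big]$$

from both sides.

**Upper bound on $\Gamma$.** On $E_j$, the forecasters $a$ and $b$ have the same seed prefix and the same history. Using the same $(\tilde\omega,\theta)$ for both, Lemma 2.2(2) gives

$$\|\psi(a)-\psi(b)\|\le2\kappa\sum_{i<r}\|y_j^i(a)-y_j^i(b)\|.$$

By Cauchy–Schwarz and (6), the first term in (5) is at most

$$\kappa\sum_{i<r}4\sqrt{\gamma_i\gamma_r}\le8\kappa\lambda\gamma_r=\delta\gamma_r/16.$$

Hence (5) gives $\Gamma\le\delta/8$.

**Lower bound on $\Gamma$.** The seeds of $a$ and $b$, and the seed $\tilde\omega$, are each uniform and independent of $x$. With probability at least $1-5\beta$, the first two are good and $\tilde\omega$ is predictive. Consider this event.

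The three seeds share their first $j-1$ offsets, so they have the same $\bar h_j$ and $\bar y_j^i$. In particular $h_j(a)=\bar h_j=h_j(b)$, and $E_j$ holds. For every $i\in[R]$, the offset $\tilde\omega_j$ is safe for $\bar y_j^i$, while $\|y_j^i(a)-\bar y_j^i\|\le\rho/s$ and $|\theta-\tilde\omega_j|\le1/s$. Thus $c_\theta(y_j^i(a))=c_{\tilde\omega_j}(\bar y_j^i)$.

Applying (8) to $\tilde\omega$ now gives $\hat c=c_\theta(y_j^r(a))$. By Lemma 2.2(1) and $\gamma_r\le\rho$,

$$\|z_j^r(a)-\rho\hat c\|\le\sqrt{2\rho}+2\rho\le\frac{\delta}{2L}.$$

By (2), it follows that $\langle u[\hat c],v(z_j^r(a))\rangle\ge\|v(\rho\hat c)\|-\delta/2\ge\delta/2$.

Outside this event the integrand is at least $-2$. Therefore

$$\Gamma\ge(1-5\beta)\frac\delta2-10\beta\ge\frac\delta4,$$

which contradicts the upper bound. ∎

## 5 Slow rates for swap regret in Littlestone games

We now turn the forecasting problem into a binary game in which small swap regret implies calibration.

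### 5.1 Defining the game

Fix $K\ge3$ and $R,S\ge1$. Set

$$Q:=\lfloor K/3\rfloor,\qquad n:=\lceil s^S/Q\rceil,\qquad m:=\lceil36n/\epsilon_0^2\rceil,\qquad N:=4nm^2.$$

Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_Q$ of size at most $n$, some of which may be empty. Let $\Sigma_m$ be the set of vectors in $\Sigma(I)$ whose coordinates are multiples of $1/m$.

There are $Q$ *tables*, with three players each. The remaining $K-3Q$ players have one action and loss zero. At table $q$:

- Player $(q,\sigma)$, for $\sigma\in\{1,2\}$, chooses a forecast $x_a\in\Sigma_m$ for every $a\in\{\sigma\}\times\Omega_q$, together with a residue $\xi_{q,\sigma}\in\mathbb Z_N$.
- Player $(q,3)$, the *house*, chooses only a residue $\xi_{q,3}\in\mathbb Z_N$.

We replace the target (4) by its rounded version

$$\hat g_a:=\Big\lfloor\ \sum_{j=1}^S\ \operatorname*{avg}_{b\text{ a stage-}j\text{ partner of }a}\lfloor M_j(b)/J\rfloor_m\Big\rfloor_m\in\Sigma_m.$$

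Messages from different stages have disjoint supports, so each coordinate decreases by at most $2/m$. By (1), $\|g_a-\hat g_a\|\le\sqrt{2/m}$.

The *score* of player $(q,\sigma)$ is

$$U_{q,\sigma}:=\frac1{2n}\sum_{a\in\{\sigma\}\times\Omega_q}\big(1+2\langle x_a,\hat g_a\rangle-\|x_a\|^2\big).$$

Each summand lies in $[0,2]$ and is a multiple of $1/m^2$. So $NU_{q,\sigma}/2$ is an integer between $0$ and $N/2$.

Let $\xi_q\in\{0,\dots,N-1\}$ be the sum modulo $N$ of the three residues at table $q$. Player $(q,1)$ wins if $\xi_q<NU_{q,1}/2$. Player $(q,2)$ wins if $0\le\xi_q-N/2<NU_{q,2}/2$. Otherwise the house wins. The winner has loss $0$, and the other two players have loss $1$.

**Lemma 5.1.** *This is a Littlestone game of dimension $O(nm\log(nm))$.*

*Proof.* Represent a vector in $\Sigma_m$ by a list of $m$ symbols from $I\sqcup\{\bot\}$, in which each $i\in I$ occurs $m$ times its coordinate and $\bot$ fills the remaining places.

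Consider the own-loss class of $(q,\sigma)$, for $\sigma\in\{1,2\}$. An action gives a list of at most $nm$ symbols, representing its forecasts. The opponents' profile gives a list of at most $nm$ symbols, representing the rounded targets. Tag each action with its residue and the number $\sum_a\|x_a\|^2$; there are at most $N^2$ tags. The loss is determined by the opponents' profile, the tag, and the equalities between the two lists. By Lemma A.1, the Littlestone dimension $D$ satisfies

$$2^D\le N^2(Dnm+1)^{nm},$$

so $D=O(nm\log(nm))$. Every class indexed by the actions of a house has dimension at most $\log_2N$.

It remains to check that the other classes have finite dimension. Extend the list of each action by its rounded messages $\lfloor M_j(a)/J\rfloor_m$ and one copy of $\bot$. Every loss is then a function of the residues and the equalities among the entries of all the lists. Tag an action with its residue and the equalities within its own list. Lemma A.1 again gives a finite bound. ∎

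### 5.2 From swap regret to calibration

**Lemma 5.2.** *Every play of length $T\le\exp(\beta RS)$ has $\max_k\mathrm{Swap}_k>T/m$.*

*Proof.* Suppose every player has swap regret at most $T/m$. Draw $t$ uniformly from $[T]$, and then draw an action profile from $\bar f^t$. Under this distribution, no swap function raises a player's winning probability by more than $1/m$. By averaging, the same holds for randomized swap functions.

Fix a table $q$ and write $\mu_a:=\mathbb E[\hat g_a\mid x_a]$. Consider the following three unilateral deviations.

- The house replaces its residue by a uniformly random one. It then wins with probability $1-\frac12\mathbb E[U_{q,1}+U_{q,2}]$.
- Player $(q,\sigma)$, for $\sigma\in\{1,2\}$, replaces its residue by a uniformly random one and each of its forecasts $x_a$ by $\lfloor\mu_a\rfloor_m$. Its targets do not change. It then wins with probability $\frac12\mathbb E\,U'_{q,\sigma}$, where $U'_{q,\sigma}$ is its new score.

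Without deviations, the three winning probabilities sum to one. Adding the three gains therefore gives

$$\frac3m\ \ge\ \frac12\sum_{\sigma=1}^2\mathbb E[U'_{q,\sigma}-U_{q,\sigma}]\ =\ \frac1{4n}\sum_{a\in\{1,2\}\times\Omega_q}\mathbb E\Big[\|x_a-\mu_a\|^2-\|\lfloor\mu_a\rfloor_m-\mu_a\|^2\Big].$$

By (1), each subtracted term is at most $1/m$, and there are at most $2n$ of them. So every forecaster satisfies $\mathbb E\|x_a-\mu_a\|^2\le14n/m$. Consequently

$$\mathbb E\big\|x_a-\mathbb E[g_a\mid x_a]\big\|\le\sqrt{14n/m}+\sqrt{2/m}\le6\sqrt{n/m}\le\epsilon_0.$$

Thus $x$ is calibrated. Its two sides are chosen by disjoint sets of players, so they are independent given $t$. Theorem 4.1 gives $\log T>\beta RS$, a contradiction. ∎

The proof works for any distribution of $t$. It therefore also rules out approximate correlated equilibria that are non-uniform mixtures of $T$ finitely supported product distributions.

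**Theorem 5.3.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $3\le K\le\exp(d^c)$. There is a constant-sum $K$-player Littlestone game of dimension at most $d$ in which every play of length*

$$T\le\exp\Big(c\cdot\frac{\log d\cdot\log(Kd)}{\log\log(Kd)}\Big)$$

*has $\max_k\mathrm{Swap}_k\ge T/d$.*

*Proof.* With $C$ as in (3), let $\eta:=1/(32+4\log C)$ and $c:=\beta\eta^2/4$. Put

$$\Lambda:=\log(Kd),\qquad R:=\lfloor\eta\log d\rfloor,\qquad S:=\lfloor\eta\Lambda/\log\Lambda\rfloor.$$

For large $d$, we have $R,S\ge1$ and $S\le\Lambda\le2d^\eta$. We also have $s\le CRS\le\Lambda^3$, so $s^S\le(Kd)^{3\eta}$. Since $Q\ge K/5$ and $3\eta\le1$, this gives $n\le6d^{3\eta}$. By (3),

$$nm=O(n^2C^{2R}S^{10})=O\big(d^{\,\eta(16+2\log C)}\big)=O(\sqrt d).$$

So for large $d$ we have $m\le d$, and by Lemma 5.1 the game has dimension at most $d$. Finally, $\beta RS\ge c\log d\cdot\Lambda/\log\Lambda$, and Lemma 5.2 applies. ∎

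*Proof of Corollary 1.2.* For the first item, take $K=3$ and $d=\lceil\exp(\sqrt{c^{-1}\log T\log\log T})\rceil$. For large $T$ we have $\log\log(3d)\le\log\log T$, so $T$ lies in the range of Theorem 5.3.

For the second item, take $K=\lfloor T^\zeta\rfloor$ and $d=\lceil(\log T)^{2/(c\zeta)}\rceil$. For large $T$ we have $\log K\le d^c$, $\log(Kd)\ge\zeta\log T$, and $\log\log(Kd)\le2\log\log T$. So $T$ again lies in the range of the theorem. ∎

**Remark 5.4** (Two players). The house serves only to make the losses binary. In the three-player game, delete the house and the residues, and give player $\sigma$ the loss $1-U_{1,\sigma}$. If both swap regrets are at most $T/m$, the first display in the proof of Lemma 5.2 still holds. So the $K=3$ bound of Theorem 5.3 holds for this two-player game. By the count in Lemma 5.1, each player's loss class has $\mathrm{sfat}_\alpha\le d$ at every scale $\alpha>0$.

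## 6 Constant external regret for coordinated players

In each round of the play constructed below, the planner uses a Nash equilibrium of a finite auxiliary game. Any advantage of an action left out of that game is paid for by a drop in sequential fat-shattering dimension.

*Proof of Proposition 1.3.* Fix a player $k$, and view each action as its expected-loss function on finitely supported distributions of opponents' profiles. Lemma 7.1 of [DG22] shows that this class has $\mathrm{sfat}_\alpha=O(d\log(2d/\alpha))$. For nonempty $V\subseteq\mathcal F_k$, define

$$\Psi(V):=\frac1T\sum_{i=1}^T\mathrm{sfat}_{i/T}(V).$$

Since $\frac1T\sum_i\log(T/i)\le1$, we have $\Psi(\mathcal F_k)=O(d\log2d)$. A shattered tree needs only finitely many hypotheses. So we may fix a finite nonempty $W(V)\subseteq V$ with $\mathrm{sfat}_{i/T}(W(V))=\mathrm{sfat}_{i/T}(V)$ for all $i\in[T]$.

Let $\ell^t(f)$ be the expected loss of action $f$ in round $t$. Before round $t$, partition $\mathcal F_k$ into finitely many nonempty cells according to the values $\lfloor\ell^{t'}(f)\rfloor_T$ for $t'<t$. For a cell $V$, let $B_t(V)$ be the sum of these rounded losses minus $\Psi(V)$. Put $b_t:=\min_VB_t(V)$.

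In the auxiliary game, each player $k$ chooses one of its cells $V$ and an action $f_k\in W(V)$, and pays $B_t(V)+\ell_k(f_k,f_{-k})$. Let $\bar f^t$ be the distribution of the actions in a mixed Nash equilibrium of this finite game. The equilibrium condition bounds the expected loss of player $k$ in round $t$ by

$$\min_V\Big(B_t(V)+\min_{f\in W(V)}\ell^t(f)\Big)-b_t. \tag{9}$$

Let $V'$ be a cell for round $t+1$, contained in the cell $V$ for round $t$. Let $y$ be its rounded loss in round $t$, and let $y^*:=\min_{f\in W(V)}\ell^t(f)$.

If $y+(i+1)/T\le y^*$, then the losses on $W(V)$ exceed those on $V'$ by at least $i/T$. Joining shattered trees for these two sets under a new root shows that $\mathrm{sfat}_{i/T}(V)\ge\mathrm{sfat}_{i/T}(V')+1$. At least $T(y^*-y)-2$ indices $i\in[T]$ satisfy this condition. Therefore

$$B_{t+1}(V')=B_t(V)+y+\Psi(V)-\Psi(V')\ge B_t(V)+y^*-2/T.$$

So (9) is at most $b_{t+1}-b_t+2/T$. Sum over $t$, and use $b_1=-\Psi(\mathcal F_k)$ and $b_{T+1}\le\inf_f\sum_t\ell^t(f)$. The external regret is at most $\Psi(\mathcal F_k)+2$. ∎

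## Appendix A. Miscellaneous lemmas

*Proof of Lemma 2.2.* For the first item, every coordinate satisfies $0\le y_i-\rho c_\theta(y)_i\le2\rho$. So $\rho c_\theta(y)\in\mathcal Z$, and (1) gives the distance bound.

For the second item, a coordinate with $\max\{y_i,y_i'\}<\rho$ is rounded to zero in both vectors. There are at most $2/\rho$ other coordinates. Each is rounded differently with probability at most $|y_i-y_i'|/\rho\le\|y-y'\|/\rho$.

For the third item, $c_\theta(y)_i$ counts the positive integers that are at most $y_i/\rho-\theta$. The perturbations in the definition of safety move $y_i/\rho-\theta$ by at most $2/s$. So if $\theta$ is unsafe, then for some $i$ this number is within $2/s$ of a positive integer. That forces $y_i\ge\rho/2$, which holds for at most $2/\rho$ indices. Each such index accounts for at most five offsets in $\Theta$. ∎

The last lemma is a counting argument in the style of the expert construction of [BPS09].

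**Lemma A.1.** *Consider a class of $[0,1]$-valued hypotheses. Suppose each hypothesis has one of $W$ tags and a list of $p$ symbols, and each instance has a list of $p'$ symbols. Suppose the value of a hypothesis at an instance is determined by the instance, the tag, and the set of pairs of positions at which the two lists agree. Then for every $\alpha>0$, the depth $D$ of any $\alpha$-shattered tree satisfies*

$$2^D\le W(Dp'+1)^p.$$

*Proof.* For each root-to-leaf path, choose a hypothesis realizing it. Record its tag. For each of its $p$ symbols, also record the first depth and position at which that symbol occurs in an instance on the path, or record that it never occurs. There are at most $W(Dp'+1)^p$ possible records.

The record determines the path. Indeed, suppose the first $i-1$ turns are known, and with them the first $i$ instances. The record identifies every symbol of the hypothesis that occurs in one of these instances. It therefore determines all agreements with the list of the $i$th instance, and so the value there and the $i$th turn. Hence the $2^D$ paths have distinct records. ∎
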